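# A Short Convergence Proof for the Progressive Batching L-BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bollapragada, Mudigere, Nocedal, Shi and Tang proved that their progressive batching L-BFGS method converges linearly on strongly convex problems when the sample size satisfies two variance tests. Their proof treats the tests separately, measures descent through the square root of the quasi-Newton matrix, and then invokes a gradient dominance inequality. In this paper, we obtain the same theorem from one expansion of a square and one comparison of quadratic models. The tests say that sampling multiplies the curvature bound by at most $1+\theta^2+\nu^2$, and the steplength condition says that the quasi-Newton model has enough curvature to absorb this factor. The hypotheses, the range of steplengths and the rate are unchanged. The companion theorem for nonconvex objectives follows from the same inequality.

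## 1 Introduction

A quasi-Newton step is the minimizer of a quadratic model of the objective. If the gradient is replaced by a sample average, the step no longer minimizes the model built from the true gradient, but its mean still does. One may therefore hope to analyze the stochastic method through the deterministic model, provided that the sample keeps the step close enough to its mean.

The progressive batching L-BFGS method of Bollapragada et al. (2018b) controls the sample in just this way. The main theorem of that paper (Theorem 3.1) gives a linear rate for strongly convex objectives, and a second result (Theorem 3.2) gives a sublinear rate for nonconvex ones. In this paper, we prove both by showing that the expected change in the objective is at most the minimum value of the model. It then suffices to evaluate the model at a convenient point.

### 1.1 Literature Review

Byrd et al. (2012) controlled the sample size by the *norm test*, which bounds the variance of the batch gradient relative to the true gradient. Bollapragada et al. (2018a) introduced the *inner product* and *orthogonality* tests for first-order methods, and Bollapragada et al. (2018b) carried the tests and their analysis over to quasi-Newton directions. Espath et al. (2021, Lemma 1) observed that, by the Pythagorean theorem, the two first-order tests imply the norm test. Our treatment of the tests rests on their observation.

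Given a relative bound on the variance, the usual argument bounds the expected decrease by the squared gradient norm. It then applies the gradient dominance (Polyak–Łojasiewicz) inequality; see Schmidt and Le Roux (2013). Meng et al. (2020, Theorem 4) analyzed stochastic BFGS under a strong growth condition. In the notation below, their steplength is proportional to $\Lambda_1/\Lambda_2^2$ rather than $1/\Lambda_2$. Carlon et al. (2025) handled preconditioned iterations with bounded variance by changing variables through the square root of the preconditioner.

In composite optimization one often bounds the minimum of a model by its values on the segment from the iterate to the solution. We take this device from Nesterov (2013). Related arguments were given by Richtárik and Takáč (2014) for randomized coordinate descent, and by Ghanbari and Scheinberg (2018) and Lee and Wright (2019) for proximal quasi-Newton methods. Xie et al. (2020) used an inequality with a free comparison point to study adaptive sampling for the proximal gradient method.

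### 1.2 Contributions

We give a self-contained proof of both theorems of Bollapragada et al. (2018b), with their constants. The only result from analysis that it uses is Taylor's theorem. The ingredients are known, as indicated above. Our contribution is to combine them so that the matrix square root, the weighted descent estimate and the gradient dominance inequality are no longer needed. Section 4 compares the proof with the original one and with the shortest one we can assemble from other work on these tests.

## 2 The Progressive Batching Iteration

We wish to minimize $F(x)=\int f(x;z,y)\,dP(z,y)$ over $x\in\mathbb R^d$. For a data point $(z^i,y^i)$, write $F_i(x)=f(x;z^i,y^i)$ and $g_k^i=\nabla F_i(x_k)$. Starting from any $x_0$, the method draws a batch $S_k$ and sets

$$
x_{k+1}=x_k-\alpha H_kg_k^{S_k},\qquad g_k^{S_k}=\frac1{|S_k|}\sum_{i\in S_k}g_k^i. \tag{1}
$$

The symmetric matrix $H_k$ and the size $|S_k|$ are fixed before $S_k$ is drawn, and $\mathbb E_k$ denotes expectation conditional on the history up to that moment. The points of $S_k$ are drawn independently from $P$, and $\mathbb E_k[g_k^i]=\nabla F(x_k)$. Sampling without replacement from a finite data set is also covered; see Appendix B.

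### 2.1 Sample Size Conditions

Let $u_k=H_k\nabla F(x_k)$, and fix $\theta,\nu>0$. The exact variance inner product quasi-Newton test is

$$
\frac1{|S_k|}\,\mathbb E_k\Big[\big(u_k^TH_kg_k^i-\|u_k\|^2\big)^2\Big]\le\theta^2\|u_k\|^4, \tag{2}
$$

and the orthogonality condition is

$$
\frac1{|S_k|}\,\mathbb E_k\bigg[\Big\|H_kg_k^i-\frac{u_k^TH_kg_k^i}{\|u_k\|^2}\,u_k\Big\|^2\bigg]\le\nu^2\|u_k\|^2. \tag{3}
$$

The vector subtracted in (3) is the projection of $H_kg_k^i$ onto the span of $u_k$, and we read it as zero when $u_k=0$. Condition (3) is the form given in the supplement of Bollapragada et al. (2018b). Their main text prints a variant that implies it; see Appendix B.

### 2.2 The Steplength and the Matrices

The remaining hypotheses are that, for constants $0<\Lambda_1\le\Lambda_2$,

$$
\Lambda_1I\preceq H_k\preceq\Lambda_2I,\qquad 0<\alpha\le\frac1{\beta L\Lambda_2},\qquad\text{where }\ \beta=1+\theta^2+\nu^2, \tag{4}
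$$

and $L$ is the upper bound on $\nabla^2F$ that appears in the theorems below.

## 3 Convergence Analysis

Both results of this section are due to Bollapragada et al. (2018b), and we keep their numbering. In each, $F$ is twice continuously differentiable, $\{x_k\}$ is given by (1), and (2)–(4) hold at every iteration. We begin with the main theorem.

**Theorem 3.1.** *Assume that $\mu I\preceq\nabla^2F(x)\preceq LI$ on $\mathbb R^d$, with $0<\mu\le L$, and let $x^*$ minimize $F$. Then, for all $k\ge 0$,*

$$
\mathbb E[F(x_k)-F(x^*)]\le(1-\mu\Lambda_1\alpha)^k\,\big(F(x_0)-F(x^*)\big).
$$

Without convexity, the conclusion concerns the gradients.

**Theorem 3.2.** *Assume that $\nabla^2F(x)\preceq LI$ and $F(x)\ge F_{\min}$ on $\mathbb R^d$, with $L>0$. Then $\mathbb E[\|\nabla F(x_k)\|^2]\to0$, and for every integer $T\ge1$,*

$$
\min_{0\le k\le T-1}\mathbb E\big[\|\nabla F(x_k)\|^2\big]\le\frac{2\,(F(x_0)-F_{\min})}{\alpha T\Lambda_1}.
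$$

The complete proofs are in Appendix A. They differ only in where the model is evaluated: at a multiple of $x^*-x_k$ for the first theorem, and at a multiple of $-\nabla F(x_k)$ for the second.

## 4 Comparison with Earlier Proofs

The original proof passes from one sample to the batch twice, once for each test. It expands the orthogonal residual of the batch direction, computes the second moment of an inner product, and combines the results to bound the length of the step. It then factors the descent estimate through $H_k^{1/2}$, converts $\|H_k^{1/2}\nabla F(x_k)\|$ to the Euclidean norm, and quotes gradient dominance.

The shortest alternative known to us applies the lemma of Espath et al. (2021) to $H_kg_k^{S_k}$ and continues as in Schmidt and Le Roux (2013). This shortens the first half of the original proof. To reach the stated rate on the whole range (4), the second half still passes through a descent estimate in the gradient norm and uses two auxiliary inequalities,

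$$
\|H_kw\|^2\le\Lambda_2\,w^TH_kw\qquad\text{and}\qquad\|\nabla F(x)\|^2\ge2\mu\,\big(F(x)-F(x^*)\big).
$$

In our proof, the first half is the single display (6). It uses the same Pythagorean idea, but splits the error and averages over the batch in one expansion. The main saving is in the second half, where the descent estimate and both auxiliary inequalities are replaced by the fact that the mean step minimizes the model. The only matrix fact needed is that inversion takes reciprocals of eigenvalues, and the norm of $\nabla F(x_k)$ never appears in the proof of Theorem 3.1.

## 5 Final Remarks

The original argument is already elementary, so the gain lies in having fewer steps and in explaining the constants. The three terms of $1+\theta^2+\nu^2$ bound three orthogonal components of the step. The steplength condition makes the smallest curvature of the model at least $\beta L$. The quantity $\mu\Lambda_1\alpha$ in the rate is the ratio of the lower curvature bound of $F$ to the upper curvature bound of the model.

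Like the original theorems, our results concern the exact variance tests and a fixed steplength. They do not cover the sampled test or the line search used in the practical algorithm.

## A Convergence Proofs

We first compare the step of the method with an arbitrary step $v$.

**Lemma A.1.** *Assume that $F$ is twice continuously differentiable with $\nabla^2F\preceq LI$, and that (1)–(4) hold. Then, for every vector $v$ chosen before $S_k$ is drawn,*

$$
\mathbb E_k[F(x_{k+1})]-F(x_k)\le\nabla F(x_k)^Tv+\frac{\|v\|^2}{2\alpha\Lambda_1}. \tag{5}
$$

*Proof.* Let $n=|S_k|$, and write $H_kg_k^i=u_k+a_i+b_i$, where $a_i$ is a multiple of $u_k$ and $b_i\perp u_k$. The scalar squared in (2) is $u_k^Ta_i=\pm\|u_k\|\|a_i\|$, and the vector in (3) is $b_i$. The tests therefore give $\mathbb E_k\|a_i\|^2\le n\theta^2\|u_k\|^2$ and $\mathbb E_k\|b_i\|^2\le n\nu^2\|u_k\|^2$. (If $u_k=0$, then $a_i=0$.) The errors $a_i+b_i$ are independent with mean zero, and $a_i\perp b_i$, so all cross terms vanish in the expansion

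$$
\mathbb E_k\|H_kg_k^{S_k}\|^2=\|u_k\|^2+\frac{\mathbb E_k\|a_i\|^2}{n}+\frac{\mathbb E_k\|b_i\|^2}{n}\le\beta\|u_k\|^2. \tag{6}
$$

Thus the step $x_{k+1}-x_k$ has mean $s=-\alpha u_k$ and mean square length at most $\beta\|s\|^2$.

The vector $s$ minimizes the quasi-Newton model

$$
m(v)=\nabla F(x_k)^Tv+\tfrac12\,v^T(\alpha H_k)^{-1}v,
$$

since $m$ is convex and $\nabla m(s)=0$. By (4), the eigenvalues of $(\alpha H_k)^{-1}$ lie between $\beta L$ and $1/(\alpha\Lambda_1)$. Using Taylor's theorem and (6) for the first inequality, we conclude that

$$
\mathbb E_k[F(x_{k+1})]-F(x_k)\;\le\;\nabla F(x_k)^Ts+\frac{\beta L}2\|s\|^2\;\le\;m(s)\;\le\;m(v)\;\le\;\nabla F(x_k)^Tv+\frac{\|v\|^2}{2\alpha\Lambda_1}.\qquad\square
$$

In the strongly convex case, we point $v$ at the solution.

*Proof of Theorem 3.1.* Let $t=\mu\Lambda_1\alpha$, which is at most $1$ by (4). Taking $v=t(x^*-x_k)$ in (5) gives

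$$
\mathbb E_k[F(x_{k+1})]-F(x_k)\le t\Big(\nabla F(x_k)^T(x^*-x_k)+\frac\mu2\|x^*-x_k\|^2\Big)\le t\,\big(F(x^*)-F(x_k)\big),
$$

where the last step is Taylor's theorem with $\nabla^2F\succeq\mu I$. Hence $\mathbb E_k[F(x_{k+1})-F(x^*)]\le(1-t)\big(F(x_k)-F(x^*)\big)$. Take expectations and iterate. $\square$

In the nonconvex case, we point $v$ along the negative gradient.

*Proof of Theorem 3.2.* With $v=-\alpha\Lambda_1\nabla F(x_k)$, the right side of (5) equals $-\frac{\alpha\Lambda_1}2\|\nabla F(x_k)\|^2$. In particular, $F_{\min}\le\mathbb E[F(x_k)]\le F(x_0)$ for all $k$, so we may take expectations and telescope:

$$
\frac{\alpha\Lambda_1}2\sum_{k=0}^{T-1}\mathbb E\big[\|\nabla F(x_k)\|^2\big]\le F(x_0)-F_{\min}.
$$

The series converges, so its terms tend to zero. The smallest of its first $T$ terms is at most their average, which gives the stated bound. $\square$

## B Variants of the Hypotheses

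**Sampling without replacement.** Suppose that $F$ is an average of $N\ge2$ functions and that $S_k$ is a uniformly random subset of the prescribed size. The $N$ errors $e_i=H_kg_k^i-u_k$ sum to zero, so two distinct draws satisfy

$$
\mathbb E_k[e_i^Te_j]=-\frac{\mathbb E_k\|e_i\|^2}{N-1}\le0.
$$

The equality in (6) becomes "$\le$", and the rest of the proof is unchanged.

**The orthogonality condition.** The main text of Bollapragada et al. (2018b) states (3) with $g_k^{S_k}$ in place of $g_k^i$ in the coefficient of $u_k$. For every scalar $c$, random or not, $\|H_kg_k^i-cu_k\|\ge\|b_i\|$. That version therefore implies (3), and both theorems hold under either form.
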